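\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amssymb, natbib}
\usepackage[margin=1in]{geometry}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ssection}[1]{\section[#1]{\centering #1}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bybar}{\bar{\boldsymbol{y}}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\exc}{\mathrm{exc}}

\begin{document}

\title{\bf The Doubly Exponentially Small Price of Shrinking Binomial Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Beta-Binomial-Logit model shrinks observed proportions towards a logistic regression. No such rule can dominate the observed proportions under total squared error, because they are admissible. We show that this obstruction is doubly exponentially small and is governed by the number of interior groups, those with both a success and a failure. Suppose that every group has at least two trials. For each $J$ we construct an estimator whose risk never exceeds that of the observed proportions by more than $\exp(-2^J)$, and is strictly smaller wherever their risk is at least $\exp(-2^J)$. We then locate a sharp threshold in $J$. Let the number of groups $k$ grow, with comparable group sizes of order $n$, with $o(k/\log(kn))$ covariates, and with the average Bernoulli variance bounded away from zero. Let $\kappa$ be the expected number of interior groups, and fix $\gamma>0$. If $J\le(1-\gamma)\kappa$, our estimator achieves, to first order, the whole gain of the best Beta-Binomial-Logit shrinkage rule. If $J\ge(1+\gamma)\kappa$, no estimator with excess risk at most $\exp(-2^J)$ achieves any first-order gain, even if that bound is required only on average under the model.
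\end{abstract}

\newpage

\ssection{INTRODUCTION}\label{sec:intro}

Success probabilities of many groups are commonly estimated by pulling each observed proportion towards a value predicted from the other groups. The Beta-Binomial model \citep{skellam1948} and its regression version, the Beta-Binomial-Logit (BBL) model \citep{williams1982, kahn1996}, are standard ways to decide how far to pull. For groups $j=1,\ldots,k$ with covariates $\bx_j\in\mathbf{R}^m$, the BBL model is
\begin{align}
y_j\mid p_j &\stackrel{\textrm{indep.}}{\sim}\textrm{Bin}(n_j,\ p_j),\label{level1}\\
p_j\mid r,\bbeta &\stackrel{\textrm{indep.}}{\sim}\textrm{Beta}\big(rp^E_j,\ r(1-p^E_j)\big),\qquad \textrm{logit}(p_j^E)=\bx_j^\top\bbeta,\label{level2}
\end{align}
with hyper-parameters $r>0$ and $\bbeta\in\mathbf{R}^m$.

For three or more Gaussian means with a common known variance, shrinkage is free: the rule of \citet{james1961} has smaller total squared-error risk than the observations at every parameter value. For Binomial data there is no such rule, because the observed proportions are admissible for every $k$ \citep{johnson1971}. \citet{gutmann1982} showed more generally that Stein's phenomenon cannot occur on finite sample spaces. Thus every Binomial shrinkage rule is worse than no shrinkage somewhere. These theorems do not say how much worse it has to be.

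\citet{tak2015} met a related difficulty from the Bayesian side. Under improper hyper-priors such as $dr/r^2$, the analogue of Stein's harmonic prior, the BBL posterior is proper only if enough groups are \emph{interior}, meaning $0<y_j<n_j$. The Bayes rule is therefore undefined for some data sets, and they left its frequency properties as an open question. We study the point estimation side of this question for all estimators at once, which covers every hyper-prior and every way of completing the Bayes rule. The number $k_y$ of interior groups turns out to control the answer.

As a small illustration, suppose that twenty coins are tossed twice each. For a coin showing one Head, we report $1/2$. For any other coin, we move the observed proportion a fraction $b$ of the way to $1/2$, where $b$ depends on $k_y$. Some of its values are shown below.
\begin{center}
\begin{tabular}{c|ccccccc}
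$k_y$ & 0 & 2 & 4 & 6 & 7 & 8 & $\ge 9$\\
\hline
$b$ & $4.5\times10^{-62}$ & $1.2\times10^{-16}$ & $5.7\times10^{-5}$ & 0.073 & 0.28 & 0.61 & 1
\end{tabular}
\end{center}
If the coins are fair, this rule lowers the risk from $2.5$ to $0.37$. Whatever the twenty biases are, it raises the risk by less than $10^{-121}$. Section \ref{sec:coins} gives the calculation.

We prove that this behavior is general when all $n_j\ge2$, and that it cannot be improved. An estimator whose risk exceeds that of the observed proportions by at most $\epsilon$ can move them by at most a constant times $\epsilon^{2^{-k_y-1}}$, where the constant depends on the group sizes and on $k$ (Theorem \ref{thm:lower}). Conversely, for any covariates we construct an estimator with excess risk at most $\exp(-2^J)$ that satisfies a finite-sample oracle inequality over all BBL shrinkage rules (Theorem \ref{thm:upper}). For many groups of comparable size, under condition \eqref{regime} below, the two bounds meet. The whole first-order gain from shrinkage is available when $J$ is below the expected number of interior groups by a fixed fraction, and none of it is available when $J$ is above it by a fixed fraction (Theorem \ref{thm:threshold}).

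Section \ref{sec:model} defines the risks that we compare. Section \ref{sec:price} states the results and relates them to earlier work. Section \ref{sec:examples} contains two examples, and the proofs are in the appendices.

\ssection{INFERENTIAL MODEL}\label{sec:model}

Throughout, $k\ge2$, $m\ge1$, and $n_j\ge2$ for all $j$. The covariates are arbitrary. We write $\nmin$ and $\nmax$ for the smallest and largest group sizes, $q_j=1-p_j$, and $\bar y_j=y_j/n_j$. Logarithms are natural unless a base is shown. The risk of an estimator $\bdelta$ at $\bp\in[0,1]^k$, and that of the observed proportions $\bybar$, are
\begin{equation}
R(\bdelta,\bp)=E_{\bp}\|\bdelta(\by)-\bp\|^2,\qquad R_0(\bp)=\sum_{j=1}^k\frac{p_jq_j}{n_j},
\end{equation}
where the expectation is under \eqref{level1} alone.

Given the hyper-parameters, the posterior mean of $p_j$ in the BBL model is
\begin{equation}\label{bblrule}
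\delta_j^{r,\bbeta}(\by)=\bar y_j+B_j(p_j^E-\bar y_j),\qquad B_j=\frac{r}{r+n_j}.
\end{equation}
Our benchmark is the best of these rules for the true $\bp$, with risk
\begin{equation}
R_*(\bp)=\inf_{r>0,\ \bbeta\in\mathbf{R}^m}R(\bdelta^{r,\bbeta},\bp).
\end{equation}
Letting $r\to0$ shows that $R_*(\bp)\le R_0(\bp)$. This benchmark does not presume that \eqref{level2} is true.

If \eqref{level2} is true, it is natural to average the risk over $\bp$, as in \citet{efron1973}. We call the averages of $R(\bdelta,\bp)$ and $R_0(\bp)$ under \eqref{level2} \emph{ensemble risks}, and denote them by $R(\bdelta;r,\bbeta)$ and $R_0(r,\bbeta)$. The smallest ensemble risk of any estimator is the Bayes risk $R_*(r,\bbeta)\equiv R(\bdelta^{r,\bbeta};r,\bbeta)$.

Three constants of the design appear in the results:
\begin{equation}\label{constants}
K=k\,\nmax,\qquad \Lambda=(m+6)\log K,\qquad L=5+\lceil\log_2(k\log\nmax)\rceil.
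\end{equation}

\ssection{PRICE OF SHRINKAGE}\label{sec:price}

\begin{defn}
Following \citet{tak2015}, we call group $j$ interior if $0<y_j<n_j$ and extreme otherwise. The number of interior groups is $k_y$, and the number of interior groups other than group $j$ is $k_y^{(j)}$. The excess and the ensemble excess of an estimator are
\[
\exc(\bdelta)=\sup_{\bp\in[0,1]^k}\{R(\bdelta,\bp)-R_0(\bp)\},\qquad
\exc_E(\bdelta)=\sup_{r,\bbeta}\{R(\bdelta;r,\bbeta)-R_0(r,\bbeta)\}.
\]
\end{defn}

Always $\exc_E(\bdelta)\le\exc(\bdelta)$. Our impossibility results assume only a bound on $\exc_E$, while our constructions bound $\exc$. The threshold is therefore the same for both notions.

\subsection{Conditions for a gain from shrinkage}

Table \ref{tab:main} summarizes the conclusions. We first give a risk estimate, then the limits on any estimator, and then a construction that reaches those limits.

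\begin{table}[h]
\centering
\caption{The risk $R$ attainable under a bound on the excess. Here $\kappa$ is the expected number of interior groups and $\gamma>0$ is fixed. The last two rows hold as $k\to\infty$ under \eqref{regime}. Every row holds for both $\exc$ and $\exc_E$.}
\label{tab:main}
\begin{tabular}{|l|l|}
\hline
Bound on the excess & Consequence\\
\hline
$0$ & The estimator is $\bybar$\\
\hline
$\exp(-2^J)$ with $J\ge(1+\gamma)\kappa$ & Every estimator has $R\ge R_0-o(R_0)$\\
\hline
$\exp(-2^J)$ with $J\le(1-\gamma)\kappa$ & An estimator of the form \eqref{estimator} has $R\le R_*+o(R_0)$\\
\hline
\end{tabular}
\end{table}

We write an estimator as $\bdelta=\bybar+g$, and call $g=(g_1,\ldots,g_k)$ its adjustment. The statistic $V_j=\bar y_j(1-\bar y_j)/(n_j-1)$ is unbiased for $p_jq_j/n_j$. It is zero for an extreme group, and for an interior group
\begin{equation}\label{Vbounds}
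n_j^{-2}\le V_j\le(2n_j)^{-1}\le 1/4.
\end{equation}
With $\boldsymbol{e}_j$ the $j$th unit vector, the slope of $g$ at an interior group $j$ is
\begin{equation}\label{slope}
s_j(g)=n_j\min\{g_j(\by-\boldsymbol{e}_j)-g_j(\by),\ g_j(\by)-g_j(\by+\boldsymbol{e}_j)\}.
\end{equation}
For the rule \eqref{bblrule} the slope is $B_j$. Taking $V_js_j(g)=0$ for extreme groups, we define the following functions of the data:
\begin{equation}
\begin{gathered}
u_j(g)=g_j^2-2V_js_j(g),\qquad Q(g)=\sum_jg_j^2,\qquad D(g)=\sum_jV_js_j(g),\\
U(g)=\sum_ju_j(g)=Q(g)-2D(g).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:sure}
For every adjustment $g$ and every $\bp$, we have $R(\bybar+g,\bp)-R_0(\bp)\le E_{\bp}U(g)$. Equality holds if each $g_j$ is an affine function of $y_j$ when the other counts are fixed.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

Every group contributes to the cost $Q$, but only interior groups contribute to the benefit $D$. The next lemma makes the dependence on $k_y$ explicit for small $r$. It is a version with explicit constants of the likelihood bounds in Lemma 3.1 of \citet{tak2015}.

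\begin{lem}\label{lem:marginal}
Let $P_r$ be the marginal distribution of $\by$ when $\bbeta=\boldsymbol{0}$, and let $\Pi=\prod_jn_j$. There are constants $c_0,\ldots,c_k\ge0$ with sum at most $\Pi$ such that, for $0<r\le1$,
\[
P_r(\by)\ge\Pi^{-2}r^{k_y}\quad\textrm{for every }\by,\qquad P_r(k_y=i)\le c_ir^i\quad\textrm{for every }i.
\]
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{thm}\label{thm:lower}
Let $0\le\epsilon\le1$.

\emph{(i)} If $\exc_E(\bdelta)\le\epsilon$, then for every data set
\begin{equation}\label{holder}
\|\bdelta(\by)-\bybar\|\le2\sqrt{k}\,\Pi^3\,\epsilon^{2^{-k_y-1}}.
\end{equation}

\emph{(ii)} There is an estimator with $\exc(\bdelta)\le\epsilon$ such that $\|\bdelta(\by)-\bybar\|\ge\frac12K^{-2}\epsilon^{2^{-k_y-1}}$ for every data set with $k_y\le k-1$.
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

With $\epsilon=0$, part (i) says that no other estimator is as good as $\bybar$ in ensemble risk for all $(r,\bbeta)$. In particular, no hyper-prior gives a dominating rule, however the rule is defined on data sets with an improper posterior. With $\epsilon>0$, each additional interior group halves the exponent in \eqref{holder}. The bound thus prevents shrinkage until $k_y$ is close to $\log_2\log(1/\epsilon)$.

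\begin{corollary}\label{cor:nogain}
Let $J\ge0$ be an integer. If $\exc_E(\bdelta)\le\exp(-2^J)$, then for every $\bp$
\[
R(\bdelta,\bp)\ge R_0(\bp)\,P_{\bp}(k_y<J-L)-\nmax^{-10k}.
\]
The same inequality holds for ensemble risks and marginal probabilities at every $(r,\bbeta)$.
\end{corollary}
\begin{proof}
See Appendix D.
\end{proof}

We now construct an estimator that shrinks fully once $k_y>J+L$. It has a truncation level $\tau$ and a weighting rate $\eta$, chosen in one of two ways:
\begin{align*}
\textrm{Tuning A:}&\quad \tau=1,\quad \eta=1/11;\\
\textrm{Tuning B:}&\quad \tau=(M/\nmin)^{1/2},\quad \eta=\nmin/(22M^2),\quad\textrm{for a number }M\in[2,k].
\end{align*}
Tuning A gives a logarithmic remainder and suits small groups. Tuning B gives a remainder that decreases with the group sizes, as $R_0$ does.

The first step makes a finite list of candidates. Let $\zeta=1/K$. For each $(r,\bbeta)$, round every $B_j$ and $p_j^E$ up to a multiple of $\zeta$, giving $\theta=(\tilde B_j,\tilde p_j)_{j\le k}$. Let $\Theta$ be the finite set of vectors that arise. With $[z]_\tau=\max\{-\tau,\min(z,\tau)\}$, put
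\begin{equation}\label{candidate}
g_j^\theta=(1-\zeta)\big[\tilde B_j(\tilde p_j-\bar y_j)\big]_\tau+\zeta(1/2-\bar y_j).
\end{equation}
This depends on the data only through $y_j$. Under tuning A the truncation has no effect.

The second step averages the rescaled candidates $tg^\theta$. Let $t_0=K^{-3}$. Let $\pi$ be the probability distribution under which $\theta$ is uniform on $\Theta$ and, independently, $t\in[t_0,1]$ has distribution proportional to
\begin{equation}\label{scaleprior}
dt/t+(K^6/\eta)\times(\textrm{unit mass at }t_0).
\end{equation}
For group $j$ we weight the candidates by their estimated risk on the \emph{other} groups:
\begin{equation}\label{aggregate}
dw_j\propto\exp\Big\{-\eta\sum_{l\ne j}u_l(tg^\theta)\Big\}\,d\pi,\qquad g_j^*=\int tg_j^\theta\,dw_j,
\end{equation}
where $w_j$ is normalized to be a probability distribution.

\begin{lem}\label{lem:aggregate}
Under either tuning, $g^*$ has the following properties.

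\emph{(a)} $|g_j^*|\le1$ for every group, and $K^{-4}\le s_j(g^*)\le1$ for every interior group.

\emph{(b)} $Q(g^*)\le\frac43D(g^*)$ for every data set with $k_y\ge1$.

\emph{(c)} $E_{\bp}U(g^*)\le R_*(\bp)-R_0(\bp)+\mathcal{E}(\bp)$ for every $\bp$, where
\begin{equation}\label{remainder}
\mathcal{E}(\bp)=\begin{cases}23\Lambda&\textrm{under tuning A},\\[2pt] 10R_0(\bp)/M+48M^2\Lambda/\nmin&\textrm{under tuning B}.\end{cases}
\end{equation}
\end{lem}
\begin{proof}
See Appendix E.
\end{proof}

Property (b) is the purpose of \eqref{scaleprior}. We need it for every data set with an interior group, because an exceptional event of merely exponentially small probability would be too costly.

The third step tapers $g^*$ when there are few interior groups. For an integer $J\ge0$, let
\begin{equation}\label{estimator}
\delta^J_j(\by)=\bar y_j+\rho\big(k_y^{(j)}\big)\,g_j^*(\by),\qquad
\rho(i)=\begin{cases}(3/4)^{2^{J+L-i}-1}&\textrm{if }0\le i\le J+L,\\ 1&\textrm{if }i>J+L.\end{cases}
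\end{equation}
This estimator is defined for all data sets and takes values in $[0,1]^k$. When $k_y=i$, extreme groups use the factor $\rho(i)$ and interior groups use $\rho(i-1)$. The cost is quadratic in these factors and the benefit is linear, so $\rho(i-1)$ may be as small as a constant times $\rho(i)^2$. This repeated squaring produces the double exponential.

\begin{thm}\label{thm:upper}
Let $J\ge0$ be an integer. Under either tuning,

\emph{(i)} $\exc(\bdelta^J)\le\exp(-2^J)$;

\emph{(ii)} $R(\bdelta^J,\bp)<R_0(\bp)$ for every $\bp$ with $R_0(\bp)\ge\exp(-2^J)$;

\emph{(iii)} for every $\bp$, with $\mathcal{E}$ as in \eqref{remainder},
\begin{equation}\label{oracle}
R(\bdelta^J,\bp)\le R_*(\bp)+\mathcal{E}(\bp)+\frac{J+L}{\nmin}\,P_{\bp}(k_y\le J+L).
\end{equation}
If $\rho(0)$ is replaced by zero, the resulting estimator also satisfies \eqref{oracle}, and its risk is at most $\{1+\exp(-2^J)\}R_0(\bp)$ for every $\bp$.
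\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

By (ii), $\bdelta^J$ dominates $\bybar$ outside a doubly exponentially small neighborhood of the vertices of the cube. By (iii), reducing the permitted excess to $\epsilon$ adds only a term of order $(\log\log(1/\epsilon)+L)/\nmin$ to the oracle inequality. Even that term is negligible when $k_y$ is likely to exceed $J+L$.

To match the two bounds, consider a sequence of problems with $k\to\infty$ and
\begin{equation}\label{regime}
\nmax/\nmin=O(1),\qquad m\log(k\,\nmax)=o(k),\qquad \liminf_{k\to\infty}\frac1k\sum_{j=1}^kp_jq_j>0.
\end{equation}
The group sizes may stay bounded or grow at any rate allowed by \eqref{regime}. The expected number of interior groups is $\kappa=\sum_j(1-p_j^{n_j}-q_j^{n_j})$.

\begin{thm}\label{thm:threshold}
Assume \eqref{regime}, fix $\gamma>0$, and let $J=J_k$ be non-negative integers.

\emph{(i)} If $J\ge(1+\gamma)\kappa$, then every sequence of estimators with $\exc_E(\bdelta)\le\exp(-2^J)$ satisfies $R(\bdelta,\bp)\ge\{1-o(1)\}R_0(\bp)$.

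\emph{(ii)} If $J\le(1-\gamma)\kappa$, then $\bdelta^J$ under tuning B with $M=\max\{2,(k/\Lambda)^{1/3}\}$ has excess at most $\exp(-2^J)$ and satisfies $R(\bdelta^J,\bp)\le R_*(\bp)+o(R_0(\bp))$. Under tuning A it has the same bound on the excess and satisfies $R(\bdelta^J,\bp)\le R_*(\bp)+23\Lambda+o(1)$.

Both statements also hold for ensemble risks along any sequence of hyper-parameters $(r,\bbeta)$, with $\kappa$ and the sum in \eqref{regime} replaced by their expectations under \eqref{level2}.
\end{thm}
\begin{proof}
See Appendix G.
\end{proof}

Suppose in addition that shrinkage is useful, in the sense that $\limsup R_*/R_0<1$. Then Theorem \ref{thm:threshold} identifies the smallest excess that permits a first-order gain as $\exp\{-2^{(1+o(1))\kappa}\}$. An excess of that form already permits the whole gain of the best BBL rule.

\subsection{Binomial shrinkage in previous studies}

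The admissibility of $\bybar$ is due to \citet{johnson1971}. It is explained by the theory of finite sample spaces in \citet{brown1981}, \citet{meeden1981} and \citet{gutmann1982}, where admissible rules are Bayes against a finite succession of priors. It remains the usual reason given for the absence of a Binomial Stein effect; see \citet{nguyen2026}. Our induction on $k_y$ in Appendix C is a quantitative form of that stepwise argument, carried out with the priors \eqref{level2} only. Exponents of the form $2^{-d}$ are familiar from error bounds for degenerate convex systems \citep{wang1994, sturm2000}, where $d$ counts successive reductions to a face.

Gains from shrinkage with many discrete cells or groups are well established. \citet{fienberg1973} obtained them for sparse multinomial tables. \citet{xie2016} used an unbiased risk estimate built on $V_j$ to prove asymptotic optimality within classes of linear shrinkage rules, and \citet{chen2025} developed an approximately unbiased risk estimate for Binomial shrinkage towards fitted predictions. These results allow a remainder that is small relative to the total risk. To our knowledge, the smallest worst-case excess compatible with a gain has not been determined before.

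Lemma \ref{lem:sure} rests on the standard covariance identity for the Binomial distribution, and for the rules \eqref{bblrule} it reduces to the risk estimate just mentioned. Exponential weighting by estimated risk is taken from \citet{leung2006}. The truncation in \eqref{candidate} is the limited translation idea of \citet{efron1972}. What we add to these tools is the scale distribution \eqref{scaleprior}, which gives an inequality for every data set with an interior group, and the leave-one-out taper \eqref{estimator}.

\ssection{EXAMPLES}\label{sec:examples}

\subsection{Twenty coins}\label{sec:coins}

Let $k=20$ and $n_j=2$ for all $j$. Given numbers $b_0,b_1,\ldots$, consider the adjustment $g_j=b_{k_y^{(j)}}(1/2-\bar y_j)$. An interior coin has $g_j=0$ and $V_j=1/4$, and an extreme coin has $g_j^2=b_{k_y}^2/4$. Lemma \ref{lem:sure} holds with equality and gives
\begin{equation}\label{coinrisk}
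R(\bdelta,\bp)-R_0(\bp)=\tfrac14E_{\bp}\big\{(20-k_y)b_{k_y}^2-2k_yb_{k_y-1}\big\},
\end{equation}
where the second term is zero if $k_y=0$. Take $b_i=1$ for $i\ge9$, and
\[
b_{i-1}=\frac{20-i}{2i}\,b_i^2\qquad\textrm{for }i=9,8,\ldots,1.
\]
These are the fractions shown in Section \ref{sec:intro}, and $b_0\approx4.53\times10^{-62}$. The terms of \eqref{coinrisk} with $1\le k_y\le9$ vanish, leaving
\[
R(\bdelta,\bp)-R_0(\bp)=5b_0^2\,P_{\bp}(k_y=0)-\tfrac14E_{\bp}\big\{(3k_y-20)I_{\{k_y\ge10\}}\big\}.
\]
The excess is therefore exactly $5b_0^2\approx1.03\times10^{-122}$. For fair coins, $k_y\sim\textrm{Bin}(20,1/2)$ and the last term is $8938000/2^{22}\approx2.13$, against $R_0=2.5$. The risk falls by about 85\%.

\subsection{Hierarchical Bayes rules for the same coins}

Now fix $p_j^E=1/2$ and put a hyper-prior on $r$. In terms of $B=r/(r+2)$, the likelihood is proportional to $B^{k_y}(1+B)^{-20}$. The posterior mean of $\bp$ has the form above with $b_i=E(B\mid k_y=i)$, so \eqref{coinrisk} applies.

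The proper hyper-prior $dr/(1+r)^2$ of \citet{albert1988} is proportional to $dB/(1+B)^2$. It gives $b_0\approx1/20$, so its excess is at least $5b_0^2>0.012$.

The improper hyper-prior $dr/r^2$ is proportional to $dB/B^2$, and the posterior is proper exactly when $k_y\ge2$. It gives $b_2\approx1/18$. A natural completion reports $\bybar$ when the posterior is improper, so that $b_0=b_1=0$. At $\bp=(1/2,1/2,0,\ldots,0)$, equation \eqref{coinrisk} then gives a risk increase of $18b_2^2/16>0.003$. Both excesses are small, but they are more than $10^{119}$ times the excess of the rule in Section \ref{sec:coins}.

\ssection{CONCLUSION}

When every group has at least two trials, the observed proportions cannot be dominated, even in ensemble risk under the BBL model. Under \eqref{regime}, however, the whole first-order benefit of BBL shrinkage can be had for a worst-case excess of $\exp\{-2^{(1+o(1))\kappa}\}$, and the constant in front of $\kappa$ is sharp. The count of interior groups, which enters the conditions for posterior propriety, thus also governs how safely one can shrink.

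Several questions remain. The estimator \eqref{estimator} is not constructed as a posterior mean, and we do not know whether a hierarchical Bayes rule can reach the threshold. Our general constants are not optimized, and the construction averages over as many as $K^{2m+2}$ candidates, so simple recursions like that of Section \ref{sec:coins} would be valuable for larger groups. Finally, our results concern total squared error. They do not settle the frequency coverage of interval estimates.

\bigskip
\begin{appendices}

\section{PROOF OF LEMMA \ref{lem:sure}}

The risk difference is $\sum_jE_{\bp}\{g_j^2+2(\bar y_j-p_j)g_j\}$. Fix $j$ and condition on the other counts. Drop the subscript $j$, and write $\phi(y)$ and $s(y)$ for the adjustment and its slope as functions of $y=y_j$. Let $Z\sim\textrm{Bin}(n-2,p)$ and $\xi\sim\textrm{Bin}(1,p)$ be independent. Each of the $n$ trials has covariance $pq\,E\{\phi(Z+\xi+1)-\phi(Z+\xi)\}$ with $\phi(y)$. Hence
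\[
E\{(\bar y-p)\phi(y)\}=-pq\,E\{\phi(Z+\xi)-\phi(Z+\xi+1)\}\le-\frac{pq}{n}\,E\,s(Z+1).
\]
The inequality holds because, for either value of $\xi$, the difference in braces is one of the two differences in \eqref{slope} at the interior count $Z+1$. It is an equality if $\phi$ is affine. Finally, the identity $y(n-y)\binom ny=n(n-1)\binom{n-2}{y-1}$ gives $E\{Vs(y)\}=(pq/n)\,E\,s(Z+1)$. Summing over $j$ proves the lemma.

\section{PROOF OF LEMMA \ref{lem:marginal}}

Consider one group of size $n$, with $p\sim\textrm{Beta}(r/2,r/2)$ and $r\le1$. Each of its two extreme counts has probability
\begin{equation}\label{extremeprob}
\frac12\prod_{l=1}^{n-1}\frac{l+r/2}{l+r}\ \ge\ \frac12\prod_{l=1}^{n-1}\frac{l}{l+1}=\frac1{2n}\ \ge\ \frac1{n^2}.
\end{equation}
An interior count $y$ has probability
\[
\binom ny\frac r4\,\frac{\prod_{l=1}^{y-1}(l+r/2)\prod_{l=1}^{n-y-1}(l+r/2)}{\prod_{l=1}^{n-1}(l+r)}
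\ \ge\ \binom ny\frac r4\,\frac{(y-1)!\,(n-y-1)!}{n!}=\frac{r}{4y(n-y)}\ \ge\ \frac r{n^2}.
\]
Multiplying over groups gives the first claim. By the expression on the left of \eqref{extremeprob}, the group is interior with probability at most $\sum_{l=1}^{n-1}(r/2)/(l+r)\le rn/2$. A union bound gives the second claim with $c_i=\sum_{|S|=i}\prod_{j\in S}(n_j/2)$, where $S$ runs over subsets of the groups. These constants sum to $\prod_j(1+n_j/2)\le\Pi$.

\section{PROOF OF THEOREM \ref{thm:lower}}

For (i) we may assume $\epsilon>0$, since the case $\epsilon=0$ follows by taking a limit. Let $g=\bdelta-\bybar$, $a=\sqrt k/2$, and $C=4a\Pi^3$. When $\bbeta=\boldsymbol{0}$, equation \eqref{bblrule} gives $|E(p_j\mid\by)-\bar y_j|\le r/4$. Conditioning on $\by$ and using the Cauchy--Schwarz inequality, we obtain for every $r>0$
\begin{equation}\label{bayesineq}
\sum_{\by}P_r(\by)f_r(\by)\le\epsilon,\qquad\textrm{where }f_r(\by)=\|g(\by)\|^2-ar\|g(\by)\|.
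\end{equation}

We prove \eqref{holder} by induction on the number of interior groups. Fix $\nu\ge0$, and assume that \eqref{holder} holds whenever $k_y<\nu$. (For $\nu=0$ this assumes nothing.) Choose
\[
r=\epsilon^{2^{-\nu}}\le1.
\]
We must show that $\|g(\by)\|\le C\sqrt r$ when $k_y=\nu$.

If $k_y=i<\nu$, the induction hypothesis gives $\|g(\by)\|\le Cr^{2^{\nu-i-1}}\le Cr^{\nu-i}$, because $2^{d-1}\ge d$ for integers $d\ge1$. So $f_r(\by)\ge-aCr^{\nu-i+1}$. If $k_y=i\ge\nu$, then $f_r(\by)\ge-a^2r^2/4\ge-aCr$. In both cases, by Lemma \ref{lem:marginal}, the negative terms of \eqref{bayesineq} with $k_y=i$ have total absolute value at most $c_iaCr^{\nu+1}$. Also $\epsilon=r^{2^\nu}\le r^{\nu+1}$ and $aC\Pi\ge1$. Therefore every single term of \eqref{bayesineq} satisfies
\[
P_r(\by)f_r(\by)\le\epsilon+aC\Pi r^{\nu+1}\le2aC\Pi r^{\nu+1}.
\]
Now let $k_y=\nu$. If $\|g(\by)\|<2ar$, then $\|g(\by)\|\le C\sqrt r$. Otherwise $f_r(\by)\ge\|g(\by)\|^2/2$, and the bound $P_r(\by)\ge\Pi^{-2}r^\nu$ gives $\|g(\by)\|^2\le4aC\Pi^3r=C^2r$. This completes the induction.

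For (ii), let $b_i=K^{-2}\epsilon^{2^{-i-1}}$ and $g_j=b_{k_y^{(j)}}(1/2-\bar y_j)$. The $b_i$ are non-decreasing, and $b_i^2=K^{-2}b_{i-1}$. If $k_y=i\ge1$, then by \eqref{Vbounds}
\[
U(g)\le\frac{kb_i^2}{4}-\frac{2b_{i-1}}{\nmax^2}\le0.
\]
If $k_y=0$, then $U(g)=kb_0^2/4\le\epsilon$. Lemma \ref{lem:sure} shows that the excess is at most $\epsilon$. If $k_y\le k-1$, some group $j$ is extreme, and for that group $|g_j|=b_{k_y}/2$.

\section{PROOF OF COROLLARY \ref{cor:nogain}}

By \eqref{constants}, $2^L\ge32k\log\nmax$. If $k_y\le J-L$, then Theorem \ref{thm:lower} gives
\[
\|\bdelta(\by)-\bybar\|\le2\sqrt k\,\nmax^{3k}\exp(-2^{L-1})\le2\sqrt k\,\nmax^{-13k}.
\]
Since $\|\bybar-\bp\|\le\sqrt k$ and $4k\le\nmax^{3k}$, such data satisfy $\|\bdelta(\by)-\bp\|^2\ge\|\bybar-\bp\|^2-\nmax^{-10k}$. On the remaining data the loss is non-negative. Thus
\[
R(\bdelta,\bp)\ge\sum_jE_{\bp}\big\{(\bar y_j-p_j)^2I_{\{k_y\le J-L\}}\big\}-\nmax^{-10k}.
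\]
The event $\{k_y^{(j)}<J-L\}$ is contained in $\{k_y\le J-L\}$, contains $\{k_y<J-L\}$, and is independent of $y_j$. So the $j$th term is at least $(p_jq_j/n_j)P_{\bp}(k_y<J-L)$, which proves the inequality. The same argument applies to ensemble risks because the pairs $(p_j,y_j)$ are independent given $(r,\bbeta)$.

\section{PROOF OF LEMMA \ref{lem:aggregate}}

\emph{Part (a).} By \eqref{candidate}, $|g_j^\theta|\le1$, and every difference $n_j\{g_j^\theta(y_j)-g_j^\theta(y_j+1)\}$ lies in $[\zeta,1]$. The distribution $w_j$ does not depend on $y_j$. Hence the corresponding differences of $g_j^*$ are averages of numbers in $[t_0\zeta,1]=[K^{-4},1]$. This proves (a).

\medskip
\emph{Comparison with common weights.} Let $w$ be the probability distribution with $dw\propto\exp\{-\eta U(tg^\theta)\}\,d\pi$. Let $\bar Q$, $\bar D$ and $\bar U=\bar Q-2\bar D$ be the averages of $Q(tg^\theta)$, $D(tg^\theta)$ and $U(tg^\theta)$ under $w$.

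Under tuning A, $u_j(tg^\theta)\in[-1/2,1]$, and we put $x=3/22$. Under tuning B, $\tau\ge2/\nmin$, so $|g_j^\theta|\le\tau+\zeta/2\le\sqrt2\,\tau$. Then $u_j(tg^\theta)\in[-1/\nmin,\,2M/\nmin]$, and we put $x=3/(22M)$. In both cases $\eta u_j$ ranges over an interval of length at most $x$, so
\[
e^{-x}\le dw_j/dw\le e^x.
\]
Jensen's inequality gives $(g_j^*)^2\le\int(tg_j^\theta)^2dw_j$. A minimum of averages is at least the average of the minima, so $s_j(g^*)\ge\int s_j(tg^\theta)\,dw_j$. Both integrands are non-negative, and therefore
\begin{equation}\label{compare}
Q(g^*)\le e^x\bar Q,\qquad D(g^*)\ge e^{-x}\bar D.
\end{equation}

\medskip
\emph{Part (b).} Fix a data set with $k_y\ge1$ and a candidate $\theta$. Write $Q=Q(g^\theta)$, $D=D(g^\theta)$, and $\psi(t)=U(tg^\theta)=t^2Q-2tD$. Since $\psi'(t)=2(t^2Q-tD)/t$,
\[
\int_{t_0}^1(t^2Q-tD)\,e^{-\eta\psi(t)}\,\frac{dt}t=\frac{e^{-\eta\psi(t_0)}-e^{-\eta\psi(1)}}{2\eta}\le\frac{e^{-\eta\psi(t_0)}}{2\eta}.
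\]
We have $Q\le k$ and, by \eqref{Vbounds}, $D\ge\zeta/\nmax^2=k^2K^{-3}$. Hence $t_0Q\le D/2$ and $t_0D\ge K^{-6}$. The atom in \eqref{scaleprior} thus contributes
\[
\frac{K^6}{\eta}\,(t_0^2Q-t_0D)\,e^{-\eta\psi(t_0)}\le-\frac{e^{-\eta\psi(t_0)}}{2\eta}.
\]
Adding the two contributions and summing over $\theta$ gives $\bar Q\le\bar D$. By \eqref{compare}, $Q(g^*)\le e^{2x}D(g^*)$, and $e^{2x}\le e^{3/11}<4/3$.

\medskip
\emph{Part (c): a bound for $\bar U$.} The rounded targets $\tilde p_j$ are determined by which of the $k(K-1)$ inequalities $\bx_j^\top\bbeta\le\textrm{logit}(l\zeta)$, $1\le l<K$, hold. Any $N$ half-spaces in $\mathbf{R}^m$ produce at most $\sum_{i\le m}\binom Ni\le(N+1)^m$ membership patterns. The rounded factors $\tilde B_j$ are determined in the same way by $k(K-1)$ inequalities for $r$. Since $k(K-1)+1\le K^2$, we get $|\Theta|\le K^{2m+2}$.

Under either tuning $1/\eta\le11k^2\le11K^2/4$ and $K\ge4$, so the measure \eqref{scaleprior} has total mass at most $K^9$. It gives mass at least $\zeta$ to $[1-\zeta,1]$. Hence $\pi(\{\theta\}\times[1-\zeta,1])\ge K^{-2m-12}=e^{-2\Lambda}$ for each $\theta$. The Kullback--Leibler divergence of $w$ from $\pi$ is non-negative, which gives, for every $\theta\in\Theta$,
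\begin{equation}\label{gibbs}
\bar U\le-\frac1\eta\log\int e^{-\eta U}d\pi\le\max_{1-\zeta\le t\le1}U(tg^\theta)+\frac{2\Lambda}\eta.
\end{equation}

Fix $(r,\bbeta)$ with rounded version $\theta$. Put $\ell_j=B_j(p_j^E-\bar y_j)$, $\tilde\ell_j=\tilde B_j(\tilde p_j-\bar y_j)$, and $\hat\ell_j=[\tilde\ell_j]_\tau$. Since $|\tilde\ell_j-\ell_j|\le2\zeta$ and $\tilde B_j\ge B_j$,
\begin{equation}\label{rounding}
\tilde\ell_j^{\,2}\le\ell_j^2+4\zeta,\qquad u_j(\tilde\ell)\le u_j(\ell)+4\zeta.
\end{equation}
The map $g\mapsto u_j(g)$ is convex and vanishes at zero. Its value at the adjustment $1/2-\bar y_j$ is at most $1/4$, and $u_j(\hat\ell)\ge-1/2$. So for $1-\zeta\le t\le1$,
\begin{equation}\label{mixing}
u_j(tg^\theta)\le t(1-\zeta)u_j(\hat\ell)+\zeta/4\le u_j(\hat\ell)+2\zeta.
\end{equation}
By Lemma \ref{lem:sure}, $E_{\bp}U(\ell)=R(\bdelta^{r,\bbeta},\bp)-R_0$. Here and below we omit the argument of $R_0$ and $R_*$.

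\medskip
\emph{Part (c) under tuning A.} Here $\hat\ell=\tilde\ell$. Combine \eqref{gibbs}--\eqref{mixing}, take expectations, and minimize over $(r,\bbeta)$. Since $6k\zeta\le3\le\Lambda$,
\begin{equation}\label{UbarA}
E_{\bp}\bar U\le R_*-R_0+6k\zeta+22\Lambda\le R_*-R_0+23\Lambda.
\end{equation}
It remains to show that $E_{\bp}U(g^*)\le E_{\bp}\bar U$.

Fix $j$ and condition on the other counts, so that $w_j$ is fixed. For a candidate $(\theta,t)$, the function $\phi=tg_j^\theta$ is affine in $\bar y_j$ with coefficient $-s$, say, and $u=u_j(tg^\theta)=\phi^2-2V_js$. Therefore
\begin{equation}\label{varid}
u_j(g^*)=\int u\,dw_j-\textrm{Var}_{w_j}(\phi).
\end{equation}
For $0\le\lambda\le\eta$, let $w_{j,\lambda}$ be the probability distribution proportional to $e^{-\lambda u}dw_j$. It equals $w$ at $\lambda=\eta$, and its density with respect to $w_j$ is at most $e^x$. Differentiating in $\lambda$ gives
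\begin{equation}\label{tilt}
\int u\,dw_j-\int u\,dw=\int_0^\eta\textrm{Var}_{w_{j,\lambda}}(u)\,d\lambda\le\eta e^x\,\textrm{Var}_{w_j}(u).
\end{equation}
Let $\|\cdot\|_2$ be the $L^2$ norm over $y_j$, let $\sigma^2=p_jq_j/n_j$, and mark a second candidate by a prime. Then $\|\phi-\phi'\|_2\ge\sigma|s-s'|$. Also $\|V_j\|_2\le\sigma/2$, because $V_j\le1/4$ and $EV_j=\sigma^2$. As $|\phi|,|\phi'|\le1$,
\[
\|u-u'\|_2\le2\|\phi-\phi'\|_2+2|s-s'|\,\|V_j\|_2\le3\|\phi-\phi'\|_2.
\]
Squaring and averaging over two independent draws from $w_j$ gives $E\,\textrm{Var}_{w_j}(u)\le9E\,\textrm{Var}_{w_j}(\phi)$. Since $9\eta e^x=(9/11)e^{3/22}<1$, equations \eqref{varid} and \eqref{tilt} imply $E\,u_j(g^*)\le E\int u\,dw$. Averaging over the other counts and summing over $j$ gives $E_{\bp}U(g^*)\le E_{\bp}\bar U$, as required.

\medskip
\emph{Part (c) under tuning B.} We claim that
\begin{equation}\label{clip}
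u_j(\hat\ell)\le u_j(\tilde\ell)+4\tilde\ell_j^{\,2}/M.
\end{equation}
If $|\tilde\ell_j|\le\tau/2$, the truncation is inactive at $y_j$ and at the adjacent counts, because $1/n_j\le\tau/2$. Then $u_j(\hat\ell)=u_j(\tilde\ell)$. If $|\tilde\ell_j|>\tau/2$, we use the fact that the slope of $\hat\ell$ is non-negative. This gives $u_j(\hat\ell)\le\tilde\ell_j^{\,2}\le u_j(\tilde\ell)+1/\nmin$, and $1/\nmin=\tau^2/M\le4\tilde\ell_j^{\,2}/M$. So \eqref{clip} holds.

Since $M\ge2$, inequalities \eqref{gibbs}--\eqref{mixing} and \eqref{clip} give
\[
\bar U\le U(\ell)+4Q(\ell)/M+14k\zeta+2\Lambda/\eta.
\]
Moreover $E_{\bp}Q(\ell)=E_{\bp}U(\ell)+2E_{\bp}D(\ell)\le E_{\bp}U(\ell)+2R_0$. Taking expectations, minimizing over $(r,\bbeta)$, and using $R_*\le R_0$, we obtain
\[
E_{\bp}\bar U\le R_*-R_0+\frac{8R_0}M+\frac{14+44M^2\Lambda}{\nmin}.
\]
By \eqref{compare}, $U(g^*)\le e^x\bar U+4\sinh(x)\bar D$, and $E_{\bp}\bar D\le R_0$. Now $1\le e^x\le1.08$, $4\sinh(x)\le1/M$, and $M^2\Lambda\ge28\log4>38$. Using $R_*-R_0\le0$ once more,
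\[
E_{\bp}U(g^*)\le R_*-R_0+\frac{10R_0}M+\frac{48M^2\Lambda}{\nmin}.
\]

\section{PROOF OF THEOREM \ref{thm:upper}}

Let $h=\bdelta^J-\bybar$, $\epsilon=\exp(-2^J)$, and $\rho_0=\rho(0)$. The sequence $\rho(i)$ is non-decreasing, and $\rho(i)^2\le\frac43\rho(i-1)$ for all $i\ge1$. The factor $\rho(k_y^{(j)})$ does not depend on $y_j$, and it equals $\rho(k_y-1)$ for every interior group. So if $k_y=i\ge1$,
\[
Q(h)\le\rho(i)^2Q(g^*),\qquad D(h)=\rho(i-1)D(g^*).
\]
Parts (a) and (b) of Lemma \ref{lem:aggregate} then give
\begin{equation}\label{negative}
U(h)\le\Big(\frac{16}9-2\Big)\rho(i-1)D(g^*)\le-\frac29\rho_0K^{-4}\sum_jV_j.
\end{equation}
If $k_y=0$, then $U(h)\le k\rho_0^2$ and $\sum_jV_j=0$. By Lemma \ref{lem:sure},
\begin{equation}\label{riskbound}
R(\bdelta^J,\bp)-R_0(\bp)\le\rho_0\Big\{k\rho_0-\frac29K^{-4}R_0(\bp)\Big\}.
\end{equation}

We have $K\le\nmax^k$ and $K\ge4$, so $2^L\ge32\log K\ge4+24\log K$. Hence $2^{J+L}/4\ge2^J+6\log K$. Since $\log(4/3)>1/4$, it follows that $\rho_0<\frac43K^{-6}\epsilon$. Because $6k\le3K\le K^2$,
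\begin{equation}\label{rhosmall}
\frac92\,kK^4\rho_0<\epsilon.
\end{equation}
Statements (i) and (ii) follow from \eqref{riskbound} and \eqref{rhosmall}.

For (iii), if $k_y>J+L$, all the factors equal one, and $U(h)=U(g^*)$. For any other data set, $D(h)\ge0$ and \eqref{Vbounds} give
\[
U(h)\le Q(g^*)=U(g^*)+2D(g^*)\le U(g^*)+\frac{J+L}{\nmin}.
\]
Lemma \ref{lem:sure} and Lemma \ref{lem:aggregate}(c) now yield \eqref{oracle}.

Finally, replace the factor $\rho(0)$ by zero, and let $\rho_0$ keep its former value. The proof of (iii) is unchanged. If $k_y=0$, then $U(h)=0$. If $k_y\ge2$, then \eqref{negative} still holds. If $k_y=1$, then by \eqref{Vbounds} and \eqref{rhosmall}
\[
U(h)\le k\rho(1)^2\le\frac43k\rho_0\,\nmax^2\sum_jV_j\le\epsilon\sum_jV_j.
\]
Thus $U(h)\le\epsilon\sum_jV_j$ for all data, and Lemma \ref{lem:sure} bounds the risk by $(1+\epsilon)R_0(\bp)$.

\section{PROOF OF THEOREM \ref{thm:threshold}}

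Since $n_j\ge2$, we have $1-p_j^{n_j}-q_j^{n_j}\ge2p_jq_j$. By \eqref{regime} there is therefore a constant $c>0$ such that, for large $k$,
\[
ck\le\kappa\le k,\qquad R_0(\bp)\ge ck/\nmin.
\]
Also $\Lambda=o(k)$ and $L=O(\log k)$. The count $k_y$ is a sum of $k$ independent indicators with mean $\kappa$. For large $k$ we have $L<\gamma\kappa/2$, and Hoeffding's inequality gives
\begin{equation}\label{hoeffding}
P_{\bp}(|k_y-\kappa|\ge\gamma\kappa/2)\le2\exp(-\gamma^2c^2k/2).
\end{equation}

In case (i), \eqref{hoeffding} shows that $P_{\bp}(k_y<J-L)\to1$. Since $\nmax^{-10k}=o(R_0(\bp))$, Corollary \ref{cor:nogain} gives the claim.

In case (ii), the bound on the excess is Theorem \ref{thm:upper}(i). For large $k$ we have $J+L\le k$, so by \eqref{hoeffding} the last term of \eqref{oracle} is at most $(2k/\nmin)\exp(-\gamma^2c^2k/2)$. This is both $o(1)$ and $o(R_0(\bp))$, which proves the claim for tuning A. Under tuning B, $M\to\infty$ and $M^2\Lambda=k/M$ for large $k$, so $\mathcal{E}(\bp)=o(R_0(\bp))$.

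For ensemble risks, the indicators remain independent under the marginal distribution, so \eqref{hoeffding} still holds. Statement (i) follows from the ensemble form of Corollary \ref{cor:nogain}. For (ii), average \eqref{oracle} over \eqref{level2}. The average of $R_*(\bp)$ is at most that of $R(\bdelta^{r,\bbeta},\bp)$, which is $R_*(r,\bbeta)$, and the remaining terms are bounded as before.

\end{appendices}

\end{document}
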